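\documentclass[11pt,reqno]{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\chf}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Kyle's model with an exponential horizon]{A short proof of \c{C}etin's equilibrium theorem for Kyle's model with an exponential horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of \c{C}etin's equilibrium theorem for Kyle's model with an independent exponential announcement time. The payoff is $f(\eta)$, where $\eta$ is standard normal and $f$ is continuous, strictly increasing and subject to a Gaussian growth bound. We write the price as the insider's conditional expectation of $f(\xi_t)$ for a process $\xi$ with absolutely continuous paths, and compute her expected profit by the substitution $x=\xi_t$. This proves optimality, for every value of the payoff, against all strategies whose gross gains or gross losses have finite expectation, with no value function, It\^o formula or transversality condition. Rational pricing follows from one covariance computation. A brief appendix covers the remaining admissible strategies by the classical It\^o argument. The growth bound can be weakened to square integrability of the payoff.
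\end{abstract}
\maketitle

\section{Introduction}
In the model of Kyle \cite{K} a risk-neutral insider, who knows the payoff of an asset, hides her orders among those of noise traders, while competitive market makers price the asset from the total order flow. Back \cite{B} solved the model in continuous time for non-Gaussian payoffs revealed at a fixed date. Back and Baruch \cite{BB} replaced this date by an exponential time and treated a Bernoulli payoff. Random horizons have since been studied by Caldentey and Stacchetti \cite{CS} and Collin-Dufresne et al.\ \cite{CFM} in Gaussian settings, and by Corcuera and Di Nunno \cite{CN}, who give conditions for the optimality of a strategy under general dynamics.

Our subject is the main result of \c{C}etin \cite{C}, Theorem 3.4 there.\footnote{Numbering refers to the arXiv version. The analysis of the Bernoulli equilibrium of \cite{BB} in the first part of \cite{C} is neither used nor reproved here.} It exhibits an equilibrium when the horizon is an independent exponential time and the payoff is $f(\eta)$, with $\eta$ standard normal and $f$ a continuous, strictly increasing function obeying a growth bound. The proof in \cite{C} constructs a solution of the Bellman equation, identifies the market makers' signal with a time-changed Ornstein--Uhlenbeck bridge, and checks a transversality condition by estimating moments under the law of the bridge.

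The closest later work is that of Sonntag \cite[Theorem 9.7]{S}. He takes the exponentially weighted order flow as the state variable, as we shall, and covers all payoffs of finite variance, with randomisation at atoms. His argument uses the filter of the Gaussian model and an explicit value function, and concludes that the strategy is optimal for almost every value of the payoff. The definition of equilibrium in \cite{C} asks for every value.

The proof below rests on one observation. Let $\xi_t$ be the value at which the weighted order flow would end up if the insider stopped trading at time $t$. The price at time $t$ is her conditional expectation of $f(\xi_t)$, whatever strategy she follows, so on average she may as well pay $f(\xi_t)$. Now $\xi$ contains all the noise trades from the outset and moves only when she trades. Its paths are therefore absolutely continuous. If the payoff is $v$, an ordinary substitution shows, under an integrability condition, that her expected profit is a constant times the mean of
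\[
\int_{\xi_0}^{\xi_\infty}(v-f(x))\,dx .
\]
This integral is largest when $\xi_\infty=f^{-1}(v)$, which is what \c{C}etin's strategy achieves. There is no differential equation to verify and no terminal term to estimate. On the market makers' side, one covariance takes the place of bridge theory and filtering.

This argument compares the candidate with every strategy whose gross gains or gross losses have finite expectation. That is the hypothesis under which Fubini's theorem gives the discounted objective from which the proof in \cite{C} starts. The definition of admissibility in \cite{C} also lets in strategies for which both expectations are infinite. To obtain the theorem in full we bound their profits in an appendix, by the verification argument of \cite{B}. A value function and It\^o's formula appear only there.

Several ingredients are known. The picture of the insider as a perfectly discriminating monopsonist is due to Kyle and Back. For a fixed horizon, the counterpart of the profit formula above is obtained from It\^o's formula in \cite{B} and by Back et al.\ \cite{BCEL}. Our covariance computation is a form of the classical fact that a Brownian bridge to an independent normal endpoint of the right variance is a Brownian motion. Exchanging a process for its conditional expectation under an adapted integrator is also a standard device. What we have not seen elsewhere is its application to $f(\xi)$, which turns the profit formula into a matter of calculus.

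Section \ref{s:setup} recalls the model. Section \ref{s:eq} solves the insider's problem, checks that prices are rational and deduces the theorem. Section \ref{s:conc} contains closing comments.

\section{The setup}\label{s:setup}
The model is that of \cite{C}. Under $\bbP$, let $\Gamma$ be a random variable with law $\nu$, $B$ a standard Brownian motion, and $\tau$ an exponential time of rate $r>0$, the three being independent. Under $\bbP^v$ we have $\Gamma=v$, while $(B,\tau)$ keeps its law. The letter $N$ denotes a generic standard normal variable, and $\cF^U$ is the usual augmentation of the natural filtration of a process $U$.

\begin{assumption}\label{a:f}
$\Gamma=f(\eta)$, where $\eta$ is standard normal under $\bbP$ and $f:\bbR\to\bbR$ is continuous and strictly increasing. Moreover, for some $K>0$ and $k\in(0,1)$,
\begin{equation}\label{e:growth}
|f(x)|\le Ke^{kx^2/4},\qquad x\in\bbR .
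\end{equation}
\end{assumption}
In \cite{C} the stronger condition $k<1/(1+2r)$ is imposed.

The asset pays $\Gamma$, which becomes public at $\tau$. Noise traders hold $B_t$ units at time $t$ and the insider buys at rate $\alpha_t$, so the total demand is $X_t=B_t+\int_0^t\alpha_s\,ds$. The insider's filtration $\cG^I$ is generated by $\Gamma$, $B$ and $(\tau\wedge t)_{t\ge0}$. The market makers' filtration $\cG^M$ is generated by $X$, $(\tau\wedge t)_{t\ge0}$ and $(\Gamma\chf_{[\tau\le t]})_{t\ge0}$. Both are made right-continuous and completed, the first for the family $(\bbP^v)$ and the second for $\bbP$. The market makers compute a signal
\begin{equation}\label{e:Y}
dY_t=w(t,Y_t)\,dX_t+b(t,Y_t)\,dt,\qquad Y_0=y_0,
\end{equation}
and quote $P_t:=h(t,Y_t)$ until $\tau$. We only need signals with state space $\bbR$.

\begin{definition}
A pricing rule $((w,b,y_0),h)$, with $w$, $b$ and $h$ measurable, is admissible if $w$ is positive and bounded away from $0$ on compact sets, $h(t,\cdot)$ is strictly increasing for $t>0$, and \eqref{e:Y} has a unique non-exploding strong solution from every initial point when $X$ is a Brownian motion.
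\end{definition}

\begin{definition}\label{d:adm}
A strategy is a measurable $\cG^I$-adapted process $\alpha$ with locally integrable paths. It is admissible for a given pricing rule if \eqref{e:Y} has a unique strong solution from every initial point and
\begin{equation}\label{e:adm}
\bbE^v\int_0^\tau P_t^2\,dt<\infty,\qquad v\in\supp\nu .
\end{equation}
\end{definition}

The insider's profit is $W_\tau$, where
\[
W_t:=\int_0^t(\Gamma-P_s)\alpha_s\,ds
\]
and $P$ is the price generated by $\alpha$. A star marks the processes generated by a strategy $\alpha^*$.

\begin{definition}\label{d:eq}
An admissible pricing rule and an admissible strategy $\alpha^*$ form an equilibrium if
\begin{enumerate}
\item $S_t:=P^*_t\chf_{[\tau>t]}+\Gamma\chf_{[\tau\le t]}$ is a $\cG^M$-martingale under $\bbP$;
\item $\bbE^vW_\tau\le\bbE^vW^*_\tau$ for every $v\in\supp\nu$ and every admissible $\alpha$ for which $\bbE^vW_\tau$ is defined in $[-\infty,\infty]$.
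\end{enumerate}
\end{definition}

For a given $v$, call a strategy {\em regular} if at least one of its expected gross gains and expected gross losses,
\[
\bbE^v\int_0^\tau\big((v-P_t)\alpha_t\big)^{\pm}dt,
\]
is finite. In that case $\bbE^vW_\tau$ is their difference.

When working under a fixed $\bbP^v$ {\em we may and shall take $\alpha$ to be $\cF^B$-predictable}. Indeed, $\alpha$ can be chosen $\cG^I$-predictable, as the left derivative of its integral. Every $\cG^I$-predictable process agrees on $[0,\tau]$ with an $\cF^B$-predictable one, because on $[\tau>t]$ the variables $\tau\wedge s$, $s\le t$, are deterministic (see \cite[Section VI.3]{P}). The replacement changes nothing before $\tau$. It is still locally integrable, since the event $[\int_0^T|\alpha_t|dt=\infty]$ is both independent of $[\tau>T]$ and almost surely disjoint from it.

\section{The insider's problem and the equilibrium}\label{s:eq}
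\subsection{The candidate}\label{s:cand}
Put
\[
\ell(t):=\sqrt{2r}\,e^{-rt},\qquad c:=\sqrt{1+\ell^2},\qquad \sigma:=\frac{\ell}{c},\qquad V(t):=\int_0^t\sigma^2(s)\,ds,
\]
and let $p(s,y,\cdot)$ be the normal density with mean $e^{rs}y$ and variance $(e^{2rs}-1)/(2r)$. The pricing rule of \cite{C} is
\begin{equation}\label{e:rule}
\begin{gathered}
dY_t=\sigma(t)\,dX_t+r\sigma^2(t)Y_t\,dt,\qquad Y_0=0,\\
h(t,y)=\int_\bbR f(z)\,p(V(\infty)-V(t),y,z)\,dz,
\end{gathered}
\end{equation}
and the strategy, with $\eta=f^{-1}(\Gamma)$, is
\begin{equation}\label{e:alpha}
\alpha^*_t=r\sigma(t)\left(\frac{\eta-Y^*_t\cosh(\log c(t))}{\sinh(\log c(t))}-Y^*_t\right).
\end{equation}
A finite endpoint of $f(\bbR)$, if there is one, lies in $\supp\nu$ but corresponds to $\eta=\pm\infty$, where \eqref{e:alpha} has no meaning. On this $\bbP$-null event we set $\alpha^*_t=\pm e^{rt}$.

These formulae simplify in terms of $Z_t:=c(t)Y_t$. Since $c'=-r\sigma^2c$ and $c(\infty)=1$, the equation for $Y$ is equivalent to $dZ_t=\ell(t)\,dX_t$, and $e^{r(V(\infty)-V(t))}=c(t)$. Thus the density in \eqref{e:rule} has mean $c(t)y$ and variance $e^{-2rt}$. For every strategy, then,
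\begin{equation}\label{e:Z}
Z_t=\int_0^t\ell(s)\,dX_s,\qquad P_t=H(t,Z_t),\qquad H(t,z):=\bbE f(z+e^{-rt}N).
\end{equation}
The function $H$ is finite and continuous by \eqref{e:growth} and dominated convergence, and it is strictly increasing in $z$ because $f$ is. The equation for $Z$, and hence that for $Y$, has a unique solution from every initial point. So the pricing rule is admissible, and a strategy is admissible as soon as it satisfies \eqref{e:adm}.

Since $\cosh(\log c)+\sinh(\log c)=c$ and $\sinh(\log c)=\ell^2/(2c)$, formula \eqref{e:alpha} reads
\begin{equation}\label{e:alphaD}
\ell(t)\alpha^*_t=2rD_t,\qquad\text{where } D_t:=\eta-Z^*_t .
\end{equation}
Hence $dD_t=-2rD_t\,dt-\ell(t)\,dB_t$ with $D_0=\eta$. The unique solution is
\begin{equation}\label{e:D}
D_t=e^{-2rt}\Big(\eta-\sqrt{2r}\int_0^te^{rs}\,dB_s\Big).
\end{equation}
In particular, $\alpha^*$ is a well-defined strategy.

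\subsection{The insider's profit}
Fix $v\in\supp\nu$, put $a:=f^{-1}(v)\in[-\infty,\infty]$, and work under $\bbP^v$. To a strategy $\alpha$ we attach the process
\[
\xi_t:=Z_t+\int_t^\infty\ell(s)\,dB_s=\int_0^\infty\ell(s)\,dB_s+\int_0^t\ell(s)\alpha_s\,ds ,
\]
which is not adapted. As $\int_t^\infty\ell^2(s)\,ds=e^{-2rt}$, the first expression shows that, given $\cF^B_t$, the variable $\xi_t$ is normal with mean $Z_t$ and variance $e^{-2rt}$. Integrating $f$ against this conditional law gives
\begin{equation}\label{e:proj}
P_t=\bbE^v[f(\xi_t)\,|\,\cF^B_t].
\end{equation}
The second expression shows that $\xi_0$ is standard normal and that $\xi$ is absolutely continuous, with $d\xi_t=\ell(t)\alpha_t\,dt$.

\begin{lemma}\label{l:profit}
Let $\rho$ be an $\cF^B$-stopping time, possibly infinite, such that
\begin{equation}\label{e:int}
\bbE^v\int_0^\rho\big(1+|f(\xi_t)|\big)\ell(t)|\alpha_t|\,dt<\infty .
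\end{equation}
Then
\begin{equation}\label{e:profit}
\sqrt{2r}\;\bbE^vW_{\tau\wedge\rho}=\bbE^v\int_{\xi_0}^{\xi_\rho}(v-f(x))\,dx .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{e:int}, $\xi$ has a finite limit $\xi_\infty$ on $[\rho=\infty]$. By \eqref{e:int} and \eqref{e:proj}, all the integrals below converge absolutely. Using in turn the independence of $\tau$, conditioning on $\cF^B_t$ for each fixed $t$, and the substitution $x=\xi_t$, we get
\begin{align*}
\sqrt{2r}\;\bbE^vW_{\tau\wedge\rho}
&=\bbE^v\int_0^\rho(v-P_t)\,\ell(t)\alpha_t\,dt\\
&=\bbE^v\int_0^\rho(v-f(\xi_t))\,\ell(t)\alpha_t\,dt
=\bbE^v\int_{\xi_0}^{\xi_\rho}(v-f(x))\,dx .\qedhere
\end{align*}
\end{proof}

The function $v-f$ is positive to the left of $a$ and negative to the right, so the inner integral in \eqref{e:profit} is largest when its upper limit is $a$. Accordingly, define
\begin{equation}\label{e:Pi}
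\Pi(v):=\frac1{\sqrt{2r}}\,\bbE\int_N^a(v-f(x))\,dx\in[0,\infty].
\end{equation}

\begin{proposition}\label{p:bound}
Every regular strategy satisfies $\bbE^vW_\tau\le\Pi(v)$.
\end{proposition}
\begin{proof}
The stopping times $\rho_n:=\inf\{t:\int_0^t\ell(s)|\alpha_s|\,ds\ge n\}$ increase to $\infty$. Up to $\rho_n$ we have $|\xi_t|\le|\xi_0|+n$. For $\rho=\rho_n$ the integral in \eqref{e:int} is therefore at most $n(1+Ke^{k(|\xi_0|+n)^2/4})$, which has finite mean. Lemma \ref{l:profit} gives $\bbE^vW_{\tau\wedge\rho_n}\le\Pi(v)$. Now let $n\to\infty$, applying monotone convergence to gains and losses separately.
\end{proof}

\begin{proposition}\label{p:attain}
The strategy $\alpha^*$ satisfies \eqref{e:adm}, and $\bbE^vW^*_\tau=\Pi(v)$.
\end{proposition}
\begin{proof}
Let $a$ be finite and write $u=1-e^{-2rt}$. By \eqref{e:D}, $D_t$ is normal with mean $(1-u)a$ and variance $u(1-u)$. Hence $\xi^*_t=a-D_t+\int_t^\infty\ell(s)\,dB_s$ has the law of $ua+\sqrt{1-u^2}\,N$. The square of the latter variable is at most $a^2+N^2$, so
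\begin{equation}\label{e:moment}
\bbE^v(P^*_t)^2\le\bbE^vf(\xi^*_t)^2\le K^2\,\bbE e^{k(a^2+N^2)/2}<\infty
\end{equation}
by \eqref{e:proj} and \eqref{e:growth}. The bound does not depend on $t$, which gives \eqref{e:adm}. Moreover $\bbE^vD_t^2\le(1+a^2)e^{-2rt}$, so \eqref{e:alphaD}, \eqref{e:moment} and the Cauchy--Schwarz inequality give \eqref{e:int} with $\rho=\infty$. The law of $\xi^*_t$ tends to the point mass at $a$. Thus $\xi^*_\infty=a$, and Lemma \ref{l:profit} yields the claim.

If $a=\pm\infty$, then $\xi^*_t=\xi_0\pm\sqrt{2r}\,t$. So $f(\xi^*_t)$ lies between $f(\xi_0)$ and $v$, which gives \eqref{e:adm} and $(v-P^*_t)\alpha^*_t\ge0$. Take $\rho=\rho_n$ in \eqref{e:profit} and use monotone convergence on both sides.
\end{proof}

Proposition \ref{p:bound} made no use of \eqref{e:adm}. That condition is needed only for strategies that are not regular, which are covered by the next statement. Its proof is in Appendix \ref{a:irr}.

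\begin{proposition}\label{p:irr}
The bound $\bbE^vW_\tau\le\Pi(v)$ also holds for an admissible strategy that is not regular, whenever $\bbE^vW_\tau$ is defined.
\end{proposition}

\subsection{Rational prices and the equilibrium}
We now return to $\bbP$, under which $\eta$ is standard normal and independent of $B$.

\begin{proposition}\label{p:mm}
$X^*$ is an $\cF^{Y^*}$-Brownian motion and $S$ is a $\cG^M$-martingale.
\end{proposition}
\begin{proof}
The bracket in \eqref{e:D} is a centred Gaussian martingale with variance $e^{2rt}$ at time $t$. Therefore
\[
\bbE[D_sD_t]=e^{-2r(s+t)}e^{2rs}=e^{-2rt},\qquad s\le t .
\]
Since $Z^*_s=D_0-D_s$, it follows that for $s\le t$
\[
\bbE[Z^*_sZ^*_t]=1-e^{-2rs},\qquad \bbE[Z^*_sD_t]=0 .
\]
By the first identity $Z^*$ has the law of $\int_0^\cdot\ell\,dB$, so $X^*=\int_0^\cdot\ell^{-1}dZ^*$ is a Brownian motion. As $X^*$, $Z^*$ and $Y^*$ generate the same filtration, the first claim follows.

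By the second identity and the independence of $\tau$, the variable $D_t$ is independent of $\sigma(\tau,X^*_s;s\le t)$. Let $\cH_t$ be this $\sigma$-algebra enlarged by $\Gamma\chf_{[\tau\le t]}$. The enlargement reveals $\Gamma$ on $[\tau\le t]$ and adds nothing on $[\tau>t]$. Because $\Gamma=f(Z^*_t+D_t)$ and $D_t$ has the law of $e^{-rt}N$,
\[
\bbE[\Gamma\,|\,\cH_t]=H(t,Z^*_t)\chf_{[\tau>t]}+\Gamma\chf_{[\tau\le t]}=S_t .
\]
Being right-continuous, $S$ remains a martingale in the usual augmentation of $(\cH_t)$. That filtration contains $\cG^M$, to which $S$ is adapted.
\end{proof}

We have arrived at Theorem 3.4 of \cite{C}.

\begin{theorem}\label{t:main}
Under Assumption \ref{a:f}, the pricing rule \eqref{e:rule} and the strategy $\alpha^*$ form an equilibrium. The insider's expected profit given $\Gamma=v$ is $\Pi(v)$, and
\[
Y^*_t=\int_0^t\sigma(s)\,dB^*_s+r\int_0^t\sigma^2(s)Y^*_s\,ds,
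\]
where $B^*=X^*$ is an $\cF^{Y^*}$-Brownian motion.
\end{theorem}
\begin{proof}
Admissibility was checked in Section \ref{s:cand} and Proposition \ref{p:attain}. Propositions \ref{p:bound}--\ref{p:irr} give the value of the profit and condition (2) of Definition \ref{d:eq}. Proposition \ref{p:mm} gives condition (1) and, together with \eqref{e:rule}, the equation for $Y^*$.
\end{proof}

\begin{corollary}
Theorem \ref{t:main} remains true if \eqref{e:growth} is replaced in Assumption \ref{a:f} by $\bbE\Gamma^2<\infty$.
\end{corollary}
\begin{proof}
For $x\ge0$ let $F(x):=\max_{|y|\le x}|f(y)|=\max(|f(x)|,|f(-x)|)$. Then
\[
F(x)^2\,\bbP(|N|>x)\le\bbE F(|N|)^2\le2\,\bbE\Gamma^2 ,
\]
so $f(x)=O(e^{x^2/3})$. This bound can replace \eqref{e:growth} everywhere except in \eqref{e:moment}. There we use instead $\bbE^vf(\xi^*_t)^2\le\bbE F(R)^2$, where $R=\sqrt{a^2+N^2}$. On $(|a|,\infty)$ the density of $R$ is $e^{a^2/2}x/\sqrt{x^2-a^2}$ times that of $|N|$. This factor is bounded for $x\ge|a|+1$, and $F$ is locally bounded, so $\bbE F(R)^2<\infty$.
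\end{proof}

\section{Conclusion}\label{s:conc}
The proof shows where the coefficients of \c{C}etin's equilibrium come from. The weight $\ell(t)$ that the market makers put on an order is proportional to the probability $e^{-rt}$ that the market is still open. Discounted trades are then proportional to the increments of $\xi$, and this permits the substitution in Lemma \ref{l:profit}. The factor $\sqrt{2r}$ gives the weighted noise trades the same total variance as $\eta$, and this makes the covariance $\bbE[Z^*_sD_t]$ in Proposition \ref{p:mm} vanish. The Ornstein--Uhlenbeck signal and the hyperbolic functions appear only on dividing $Z$ by $c$.

\appendix
\section{Proof of Proposition \ref{p:irr}}\label{a:irr}
We follow the verification argument of \cite{B}, adding an integration by parts to account for $\tau$. We may assume that $\Pi(v)<\infty$ and $\bbE^vW_\tau^-<\infty$, as otherwise there is nothing to prove. Then $G(x):=\int_x^a(v-f(y))\,dy$ is finite and non-negative, $G'=f-v$, and both $G$ and $G'$ are $O(e^{x^2/3})$. Hence the Gaussian convolution $J(t,z):=\bbE G(z+e^{-rt}N)$ is smooth and non-negative, with
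\[
J_t+\tfrac12\ell^2J_{zz}=0,\qquad J_z=H-v,\qquad J(0,0)=\sqrt{2r}\,\Pi(v).
\]
It\^o's formula for $J(t,Z_t)$, together with $J\ge0$, gives
\[
\int_0^Te^{-rt}\,dW_t\le\Pi(v)+M_T,\qquad M_T:=\int_0^Te^{-rt}(P_t-v)\,dB_t .
\]
Condition \eqref{e:adm} says that $\bbE^v\int_0^\infty e^{-rt}P_t^2\,dt<\infty$. So $M$ is a martingale bounded in $L^2$, and its limit $M_\infty$ has mean $0$. Integrating by parts,
\[
\int_0^Tre^{-rt}W_t\,dt\le\Pi(v)+M_T+e^{-rT}W_T^- .
\]
By the independence of $\tau$ we have $\bbE^v\int_0^\infty re^{-rt}W_t^{\pm}\,dt=\bbE^vW_\tau^{\pm}$. In particular $\int_0^\infty e^{-rt}W_t^-\,dt<\infty$ almost surely. Thus the left side above has a limit as $T\to\infty$, and $\liminf_{T\to\infty}e^{-rT}W_T^-=0$. Consequently
\[
\int_0^\infty re^{-rt}W_t\,dt\le\Pi(v)+M_\infty ,
\]
and taking expectations gives $\bbE^vW_\tau\le\Pi(v)$. \qed

\end{document}
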